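# EXACT SLOPES OF REAL-VALUED FUNCTIONS AND A METRIC CHARACTERIZATION OF ASPLUND SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The slope of a function at a point is the upper limit of its mean rates of descent over small balls. We call the slope exact if these rates converge to a finite limit. Every lower semicontinuous function on a complete metric space is shown to have exact slope on a dense subset of its domain. This subset suffices for computing the infimum of the slope and the strict stationarity constants. For the supremum the answer depends on the space: a Banach space is Asplund if and only if the Lipschitz constant of every real-valued Lipschitz function on it is the supremum of its exact slopes. The criterion uses only the given metric and requires no separability. We also construct a continuous function on the Euclidean plane that has no Fréchet subgradient at any point of exact slope.

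*Key words:* Variational analysis, slope, stationarity, regularity, Ekeland variational principle, Lipschitz function, Fréchet subdifferential, Asplund space.

## 1 Introduction

This paper compares two local constants that measure how fast a function decreases.

Given a function $\varphi$ on a metric space and a point $x$, one can minimize $\varphi-\varphi(x)$ over the ball of radius $\rho$ about $x$ and divide by $\rho$. Kruger [12] bases two stationarity concepts on the upper limit $\theta[\varphi](x)$ and the lower limit $\tau[\varphi](x)$ of this quotient. Up to sign, the second constant is the slope of De Giorgi, Marino and Tosques [5]. Kruger shows that the two constants can differ, that they agree for Fréchet differentiable and for convex functions, and that their strict versions agree for lower semicontinuous functions on complete spaces. These results do not say whether a general function has even one point at which the constants themselves are equal and finite. At such a point we say that the slope is *exact*.

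Our first result is a one-sided differentiation theorem that needs no linear structure and no measure. For every lower semicontinuous function on a complete metric space, the points of exact slope are dense in the domain, and they determine the *infimum* of the slope (Theorem 1 and Corollary 1.1).

Our second result says when they also determine the *supremum*. A Banach space is Asplund if and only if the Lipschitz constant of every real-valued Lipschitz function on it equals the supremum of its exact slopes (Theorem 2). In [12], as in much of variational analysis, Asplund spaces enter through dual conditions. Theorem 2 shows that the two primal constants already detect them.

The closest earlier results concern Lipschitz functions. Cheeger [4] proved that the two-sided analogues of the two constants agree almost everywhere on doubling metric measure spaces with a Poincaré inequality. Keith [11] took their comparability as the hypothesis of a differentiation theorem. Preiss's theorem [16] provides points of Fréchet differentiability in Asplund spaces, and the "only if" part of Theorem 2 follows directly from it. The new part is the converse. The usual counterexamples in non-Asplund spaces, nowhere Fréchet differentiable norms and their negatives, cannot give it, because their slopes are exact everywhere. The Asplund property is known to pass to Lipschitz quotients [2], but we know of no earlier criterion for it stated in terms of slopes alone.

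For lower semicontinuous functions, the existing theory compares rates of descent with slopes or subgradients at *nearby* points [6, 8, 12]. The points of Theorem 1 cannot in general be found among the points of subdifferentiability: the two sets can be disjoint even in the plane (Theorem 3).

Section 2 contains the definitions. Section 3 treats complete metric spaces, Section 4 Asplund spaces, and Section 5 subdifferential conditions.

The closed ball of radius $\rho$ about $x$ is denoted by $B_\rho(x)$, and the closed unit ball of a Banach space $Y$ by $B_Y$. Banach spaces are real. We write $\operatorname{Lip}\varphi$ for the least Lipschitz constant of $\varphi$. The notation $x\xrightarrow{\varphi}x^\circ$ stands for $(x,\varphi(x))\to(x^\circ,\varphi(x^\circ))$, with $x=x^\circ$ allowed.

## 2 Exact Slopes

Let $X$ be a metric space and $\varphi:X\to\mathbb R\cup\{+\infty\}$. For $x\in\operatorname{dom}\varphi$ and $\rho>0$ put

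$$\theta_\rho[\varphi](x)=\inf_{B_\rho(x)}\varphi-\varphi(x),$$

$$\theta[\varphi](x)=\limsup_{\rho\to+0}\frac{\theta_\rho[\varphi](x)}{\rho},\qquad \tau[\varphi](x)=\liminf_{\rho\to+0}\frac{\theta_\rho[\varphi](x)}{\rho}.$$

For $c\ge0$ and $r>0$, the inequality $\theta_\rho[\varphi](x)\ge-c\rho$ holds for all $\rho\le r$ if and only if $\varphi(z)\ge\varphi(x)-c\,d(z,x)$ for all $z\in B_r(x)$. Hence $\tau$ is the constant so denoted in [12], and $-\tau[\varphi](x)$ is the slope

$$|\nabla\varphi|(x)=\limsup_{z\to x}\frac{\max\{\varphi(x)-\varphi(z),0\}}{d(x,z)},$$

which is taken to be zero at isolated points.

**Definition 1.** $\varphi$ has *exact slope* at $x\in\operatorname{dom}\varphi$ if $\theta[\varphi](x)=\tau[\varphi](x)>-\infty$. The set of such points is denoted by $E(\varphi)$.

Thus $x\in E(\varphi)$ means that $|\nabla\varphi|(x)$ is finite and

$$\inf_{B_\rho(x)}\varphi=\varphi(x)-\rho\,|\nabla\varphi|(x)+o(\rho). \tag{1}$$

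In a normed space this holds at every point of Fréchet differentiability, with $|\nabla\varphi|(x)=\|\nabla\varphi(x)\|$. It also holds at every point for a convex or concave Lipschitz function [12, Theorems 2 and 3].

The *strict* constant is

$$\hat\theta[\varphi](x^\circ)=\limsup_{x\xrightarrow{\varphi}x^\circ,\ \rho\to+0}\frac{\theta_\rho[\varphi](x)}{\rho}.$$

If $X$ is complete and $\varphi$ is lower semicontinuous, then by [12, Theorem 1]

$$\hat\theta[\varphi](x^\circ)=\limsup_{x\xrightarrow{\varphi}x^\circ}\tau[\varphi](x). \tag{2}$$

In this setting $\varphi$ is called *weakly inf-stationary* at $x^\circ$ if the constant (2) is zero, and *strongly inf-regular* at $x^\circ$ otherwise.

We use Ekeland's variational principle [7] in the following form. Let $f$ be lower semicontinuous and bounded below on a complete metric space, let $f(x)<\infty$, and let $\delta>0$. Then there is a point $z$ such that $f(z)+\delta d(z,x)\le f(x)$ and $f(w)+\delta d(w,z)\ge f(z)$ for all $w$.

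## 3 Complete Metric Spaces

Throughout this section $X$ is a complete metric space and $\varphi:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and not identically $+\infty$.

**Theorem 1.** *For every $x^\circ\in\operatorname{dom}\varphi$ there are points $x_k\in E(\varphi)$ such that $x_k\xrightarrow{\varphi}x^\circ$ and*

$$\theta[\varphi](x_k)=\tau[\varphi](x_k)\to\hat\theta[\varphi](x^\circ).$$

We find these points by almost minimizing the slope over a shrinking sequence of sets. This scheme follows Preiss's almost maximization of directional derivatives [16] (see also [13]). His argument rests on differentiation along lines and a maximal inequality, neither of which is available here. Proposition 1 takes their place.

For a closed set $U\subset X$ and $x\in U\cap\operatorname{dom}\varphi$, consider the global slope on $U$:

$$G_U(x)=\inf\{c\ge0:\ \varphi(w)+c\,d(w,x)\ge\varphi(x)\ \text{ for all } w\in U\}.$$

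Put $G_U(x)=+\infty$ if $\varphi(x)=+\infty$. We have $|\nabla\varphi|(x)\le G_U(x)$ when $x$ is interior to $U$, and $G_{B_r(x)}(x)\to|\nabla\varphi|(x)$ as $r\to+0$. The function $\varphi$ is $c$-Lipschitz on the set $\{x\in U: G_U(x)\le c\}$, and this set is closed by lower semicontinuity (cf. [9, Lemma 3]).

**Definition 2.** An *Ekeland set with factor* $c>0$ is a nonempty set of the form

$$A=\{x\in V:\ G_U(x)<c\}, \tag{3}$$

where $U$ is closed, $V$ is open in $X$, and $V\subset U$.

**Proposition 1.** *Let $A$ be an Ekeland set with factor $c$, and let $m=\inf_A|\nabla\varphi|$. Then for every $x\in A$*

$$0\le\theta[\varphi](x)-\tau[\varphi](x)\le c\,\frac{|\nabla\varphi|(x)-m}{c-m}.$$

*Proof.* Let $A$ be given by (3). Put $s=|\nabla\varphi|(x)$ and $G=G_U(x)$, so that $m\le s\le G<c$. The upper estimate is equivalent to

$$-\theta[\varphi](x)\ge m\,\frac{c-s}{c-m}, \tag{4}$$

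so we may assume $m>0$. Choose

$$a\in(0,m),\qquad b\in(G,c),\qquad s'\in(s,b),\qquad 0<\delta<\min\{m-a,\ c-b\}.$$

For $\rho>0$ put $g(t)=\max\{at,\ bt-(b-a)\rho\}$. This function has slope $a$ on $[0,\rho]$ and slope $b$ afterwards.

Since $b>G$, the function $f=\varphi+g(d(\cdot,x))$ is bounded below on $U$. Ekeland's principle gives $z\in U$ such that $f(z)\le\varphi(x)$ and

$$f(w)+\delta d(w,z)\ge f(z)\quad\text{for all } w\in U. \tag{5}$$

In particular, $G_U(z)\le b+\delta<c$. With $t=d(z,x)$ we have

$$bt-(b-a)\rho\le g(t)\le\varphi(x)-\varphi(z)\le Gt, \tag{6}$$

so $t\le(b-a)\rho/(b-G)$.

For all sufficiently small $\rho$ it follows that $z\in V$, hence $z\in A$, and also that $\varphi(x)-\varphi(z)\le s't$. Using the last inequality in (6) gives

$$t\le\kappa\rho,\qquad\text{where }\kappa=\frac{b-a}{b-s'}.$$

If $t<\rho$, then $f=\varphi+a\,d(\cdot,x)$ near $z$, and (5) yields $|\nabla\varphi|(z)\le a+\delta<m$. This is impossible because $z\in A$. Therefore $t\ge\rho$, and $\varphi(x)-\varphi(z)\ge g(t)\ge a\rho$.

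We have shown that $-\theta_{\kappa\rho}[\varphi](x)\ge a\rho$ for all small $\rho$. Hence $-\theta[\varphi](x)\ge a/\kappa$. Letting $s'\to s$, $a\to m$ and $b\to c$ gives (4). □

**Proposition 2.** *Let $A$ be an Ekeland set with factor $c$, and let $\inf_A|\nabla\varphi|<c'<c$. Then there are Ekeland sets with factor $c'$, of arbitrarily small diameter, whose closures lie in $A$.*

*Proof.* Let $A$ be given by (3). Choose $x\in A$ with $|\nabla\varphi|(x)<c'$, and then a ball $U'=B_r(x)$ with $G_{U'}(x)<c'$. For $0<\eta<r$ put

$$A'=\{z:\ d(z,x)<\eta,\ G_{U'}(z)<c'\}.$$

This is an Ekeland set containing $x$.

Let $z$ belong to its closure. Then $d(z,x)\le\eta$ and $G_{U'}(z)\le c'$, so $\varphi(z)\le\varphi(x)+c'\eta$. For $w\in U\setminus U'$ we get

$$\frac{\varphi(z)-\varphi(w)}{d(z,w)}\le\frac{c'\eta+G_U(x)\,d(x,w)}{d(x,w)-\eta}\le\frac{c'\eta+G_U(x)\,r}{r-\eta}.$$

For small $\eta$ the last quantity is less than $c$, and $B_\eta(x)\subset V$. Then $G_U(z)<c$ and $z\in A$. □

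*Proof of Theorem 1.* We first prove the following claim. If $|\nabla\varphi|(z)<c_1<\infty$ and $\varepsilon>0$, then there is $x\in E(\varphi)$ with

$$d(x,z)<\varepsilon,\qquad|\varphi(x)-\varphi(z)|<\varepsilon,\qquad|\nabla\varphi|(x)<c_1. \tag{7}$$

Choose $r>0$ with $(1+c_1)r<\varepsilon$ and $G_{B_r(z)}(z)<c_1$, and put

$$A_1=\{x:\ d(x,z)<r,\ G_{B_r(z)}(x)<c_1\}.$$

Every point of this Ekeland set satisfies (7). Given an Ekeland set $A_k$ with factor $c_k$, put

$$m_k=\inf_{A_k}|\nabla\varphi|,\qquad c_{k+1}=m_k+\frac{c_k-m_k}{k+1}.$$

Then $m_k<c_{k+1}<c_k$. By Proposition 2 there is an Ekeland set $A_{k+1}$ with factor $c_{k+1}$ and diameter at most $1/k$ whose closure lies in $A_k$.

By completeness, the sets $A_k$ have a common point $x$. Since $x\in A_{k+1}$, we have $|\nabla\varphi|(x)<c_{k+1}$. Proposition 1, applied to $A_k$, gives

$$0\le\theta[\varphi](x)-\tau[\varphi](x)\le\frac{c_1}{k+1}$$

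for every $k$. Thus $x\in E(\varphi)$, and the claim is proved.

Next, $x^\circ$ can be approximated by points of finite slope. Given $\varepsilon>0$, choose $r\in(0,\varepsilon)$ such that $\varphi>\varphi(x^\circ)-\varepsilon$ on $B_r(x^\circ)$. Ekeland's principle on this ball, with $\delta=2\varepsilon/r$, gives $z$ with $d(z,x^\circ)<r/2$, $|\varphi(z)-\varphi(x^\circ)|<\varepsilon$ and $|\nabla\varphi|(z)\le\delta$.

Together with (2), this gives points $z_k\xrightarrow{\varphi}x^\circ$ of finite slope with $\tau[\varphi](z_k)\to\hat\theta[\varphi](x^\circ)$, whether or not that limit is finite. The claim supplies $x_k\in E(\varphi)$ with $x_k\xrightarrow{\varphi}x^\circ$ and $\tau[\varphi](x_k)>\tau[\varphi](z_k)-1/k$. By (2), $\tau[\varphi](x_k)\to\hat\theta[\varphi](x^\circ)$. □

**Corollary 1.1.**

*(i) $\inf_{E(\varphi)}|\nabla\varphi|=\inf_{\operatorname{dom}\varphi}|\nabla\varphi|$.*

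*(ii) $\varphi$ is weakly inf-stationary at $x^\circ\in\operatorname{dom}\varphi$ if and only if there are $x_k\in E(\varphi)$ with $x_k\xrightarrow{\varphi}x^\circ$ and $|\nabla\varphi|(x_k)\to0$.*

*(iii) If $\varphi$ is bounded below, it has a minimizing sequence in $E(\varphi)$ along which the slope tends to zero.*

*Proof.* Parts (i) and (ii) follow from Theorem 1 and (2). For (iii), Ekeland's principle gives a minimizing sequence whose slopes tend to zero, and (7) moves it into $E(\varphi)$. □

By (ii), strong inf-regularity needs to be tested only at points where the expansion (1) holds. The next example shows the limits of Theorem 1.

**Example 1.** Let $X=\{0,1\}^{\mathbb N}$ with $d(x,z)=3^{-n}$, where $n$ is the first index at which $x$ and $z$ differ. Let $\varphi(x)=\sum_n2x_n3^{-n}$. This function is Lipschitz. Balls of radii $3^{-n}$ and $2\cdot3^{-n}$ coincide, so every exact slope is zero. A sequence with finitely many ones is a local minimizer, and at any other sequence the slope is at least 2.

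Hence $E(\varphi)$ is countable and of the first category. By symmetry it is disjoint from $E(-\varphi)$, so the "inf" and "sup" versions of Theorem 1 cannot be combined. On the incomplete subspace of sequences with infinitely many ones, the restriction of $\varphi$ has no point of exact slope.

## 4 Asplund Spaces

A Banach space is Asplund if and only if each of its separable closed subspaces has a separable dual (see [15]). For a Lipschitz function on a Banach space, the supremum of the slope is the Lipschitz constant. The counterpart of Corollary 1.1 (i) for the supremum is therefore condition (ii) below.

**Theorem 2.** *For a Banach space $X$ the following conditions are equivalent.*

*(i) $X$ is Asplund.*

*(ii) $\sup_{E(\varphi)}|\nabla\varphi|=\operatorname{Lip}\varphi$ for every Lipschitz function $\varphi:X\to\mathbb R$.*

*(iii) There is $c>0$ such that $\sup_{E(\varphi)}|\nabla\varphi|\ge c\operatorname{Lip}\varphi$ for every Lipschitz function $\varphi:X\to\mathbb R$.*

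*More precisely, if $X$ is not Asplund, then for every $\varepsilon\in(0,1)$ there is $\varphi:X\to\mathbb R$ with $1\le\operatorname{Lip}\varphi\le2$ such that*

$$\tau[\varphi](x)<\theta[\varphi](x)\quad\text{whenever}\quad|\nabla\varphi|(x)>\varepsilon.$$

We need two auxiliary results. The first adapts Stegall's construction [17] of a Cantor set in a nonseparable dual. That construction loses a fixed factor $1+\varepsilon$ in the norms. Our argument needs the loss to tend to zero, and the Bishop–Phelps theorem [3] makes this possible. Let $\Delta=\{0,1\}^{\mathbb N}$ with the product topology.

**Proposition 3.** *Let $Y$ be a separable Banach space with nonseparable dual. There is a weak\* continuous mapping $\omega\mapsto p_\omega$ of $\Delta$ into $B_{Y^*}$ with the following property. For every closed $C\subset\Delta$, every $\omega\in\Delta\setminus C$ and every $\delta>0$, there is $v\in B_Y$ such that*

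$$\langle p_\omega,v\rangle>1-\delta,\qquad\langle p_{\omega'},v\rangle\le1/2\quad\text{for all }\omega'\in C.$$

*Proof.* We choose $q_\alpha\in B_{Y^*}$ and $\xi_\alpha\in B_{Y^{**}}$, for all countable ordinals $\alpha$, such that

$$\langle\xi_\alpha,q_\alpha\rangle=1,\qquad\langle\xi_\alpha,q_\beta\rangle<1/2\quad(\beta<\alpha).$$

At step $\alpha$, the earlier $q_\beta$ span a separable subspace of $Y^*$, so some unit vector $\xi\in Y^{**}$ vanishes on them. By the Bishop–Phelps theorem there is a unit vector $\xi_\alpha$ with $\|\xi_\alpha-\xi\|<1/2$ that attains its norm at some $q_\alpha\in B_{Y^*}$.

Give $B_{Y^*}$ a metric inducing its compact weak\* topology. The points $q_\alpha$ are distinct, and all but countably many of them are condensation points of the family. Let $Q$ be the set of those that are. Every open set meeting $Q$ contains uncountably many points of $Q$.

Suppose that open sets $V_1,\dots,V_m$ meet $Q$, and fix an index $i$ and an integer $n\ge1$. Choose $q_{\beta_j}\in V_j\cap Q$ for $j\ne i$, and then $q_\alpha\in V_i\cap Q$ with $\alpha$ greater than all the $\beta_j$. Goldstine's theorem, applied to $\xi_\alpha$, gives $v_i\in B_Y$ with $\langle q_\alpha,v_i\rangle>1-1/n$ and $\langle q_{\beta_j},v_i\rangle<1/2$ for $j\ne i$. Shrink the open sets around the chosen points so that these inequalities hold throughout them. The smaller sets still meet $Q$, so we can do this for each $i$ in turn.

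By induction on $n$ we obtain open sets $V_\sigma$ meeting $Q$ and vectors $v_\sigma\in B_Y$, indexed by $\sigma\in\{0,1\}^n$, such that:

- $\operatorname{diam}V_\sigma\le1/n$, and the closures of $V_{\sigma0}$ and $V_{\sigma1}$ lie in $V_\sigma$;
- $\langle\cdot,v_\sigma\rangle>1-1/n$ on $V_\sigma$, and $\langle\cdot,v_\sigma\rangle<1/2$ on the other sets of level $n$.

Let $p_\omega$ be the unique point of $\bigcap_nV_{\omega|n}$. This mapping is continuous. Given $C$, $\omega$ and $\delta$, the vector $v=v_{\omega|n}$ has the required properties for large $n$. □

**Proposition 4.** *Let $X$ be a Banach space that is not Asplund. There is a function $u:X\times\mathbb R\to\mathbb R$ with the following properties.*

*(i) $u(\cdot,y)$ is 1-Lipschitz, $u(0,y)=0$, and $u(x,\cdot)$ is nonincreasing.*

*(ii) For all $x\in X$, $y<h$, $t>0$ and $\delta>0$, there is $x'\in B_t(x)$ such that*

$$u(x',h)\le u(x,h)-t+\delta,\qquad u(x',y)\ge u(x,y)-t/2.$$

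*Proof.* Take a separable closed subspace $Y\subset X$ with nonseparable dual, and let $p_\omega$ be as in Proposition 3. Put

$$P_\omega(x)=\inf_{v\in Y}\big(\langle p_\omega,v\rangle+\|x-v\|\big).$$

Each $P_\omega$ is 1-Lipschitz on $X$, vanishes at 0, and satisfies

$$P_\omega(x+v)=P_\omega(x)+\langle p_\omega,v\rangle\qquad(v\in Y). \tag{8}$$

For fixed $x$, the function $\omega\mapsto P_\omega(x)$ is an infimum of continuous functions, so it is upper semicontinuous.

Fix a strictly increasing function $\lambda:\mathbb R\to(0,1)$, and put

$$\Delta_y=\{\omega\in\Delta:\ \omega_1+\dots+\omega_n\le\lambda(y)\,n\ \text{ for all }n\}.$$

These sets are nonempty and closed, and they increase with $y$.

If $y<h$, then $\Delta_h\setminus\Delta_y$ is dense in $\Delta_h$. Indeed, take an initial segment of a sequence in $\Delta_h$. Append zeros until its mean is at most $\lambda(y)$ and its length exceeds $1/(\lambda(h)-\lambda(y))$. Then append ones until the mean first exceeds $\lambda(y)$, and finish with zeros. The resulting sequence lies in $\Delta_h\setminus\Delta_y$.

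Define

$$u(x,y)=\inf_{\omega\in\Delta_y}P_\omega(x).$$

Property (i) is clear. For (ii), the set of $\omega\in\Delta_h$ with $P_\omega(x)<u(x,h)+\delta/2$ is nonempty and relatively open, so it contains some $\omega\notin\Delta_y$. Proposition 3 gives $v\in B_Y$ with $\langle p_\omega,v\rangle>1-\delta/(2t)$ and $\langle p_{\omega'},v\rangle\le1/2$ for all $\omega'\in\Delta_y$. By (8), the point $x'=x-tv$ satisfies both inequalities. □

Property (ii) will let us descend from any point, at almost full speed, into a dead end at a prescribed height. Branches reachable from every point were used for spaces containing $\ell_1$ in [10, 14], by means of Lipschitz quotients onto trees. We make the descent slightly faster just before each dead end, and this prevents the rates from converging.

*Proof of Theorem 2.* (i) ⇒ (ii). Preiss's theorem [16] states the following. If $\varphi$ is a real-valued Lipschitz function on an Asplund space $X$, then for all $a,b\in X$ and $\delta>0$ there is a point $x$ of Fréchet differentiability with

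$$\langle\nabla\varphi(x),b-a\rangle>\varphi(b)-\varphi(a)-\delta.$$

At such a point the slope is exact and equals $\|\nabla\varphi(x)\|$. This gives (ii).

The implication (ii) ⇒ (iii) is trivial, and (iii) ⇒ (i) follows from the last assertion of the theorem. We now prove that assertion. Let $u$ be as in Proposition 4, and put $L=6/\varepsilon$.

*Step 1. The function.* Let $r_k=2^{-k^2}$ for $k\ge1$. The grids $r_k\mathbb Z$ increase with $k$, and $r_{k+1}/r_k\to0$. A *cell of generation* $k$ is an open interval $I=(h,h+r)$ with $r=r_k$ and $h\in r_k\mathbb Z$. For such a cell put

$$J_I(x)=u(x,h-r)-u(x,h),$$

$$W_I(x)=\min\big\{h+r,\ \max\{h,\ h+2r-J_I(x)/L\}\big\}.$$

The function $J_I$ is nonnegative and 2-Lipschitz. The function $W_I$ is $(2/L)$-Lipschitz, takes values in $[h,h+r]$, and satisfies

$$W_I(x)=h+r\ \text{ if }J_I(x)\le Lr,\qquad W_I(x)=h\ \text{ if }J_I(x)\ge2Lr. \tag{9}$$

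For a finite, possibly empty, family $F$ of cells, let $N_F(t)$ be the number of its cells that contain $t$, and put

$$\chi_F(y)=y+\frac12\int_y^\infty\big(1-2^{-N_F(t)}\big)\,dt.$$

This function is piecewise affine with slopes in $[1/2,1]$. It does not decrease when cells are added to $F$.

Call $(x,y)\in X\times\mathbb R$ *admissible* if, for some finite family $F$,

$$u(x,y)\le\chi_F(y)\qquad\text{and}\qquad W_I(x)\le y\ \text{ for all }I\in F.$$

Define

$$\varphi(x)=\inf\{y:\ (x,y)\text{ is admissible}\}.$$

If $(x,y)$ is admissible and $y'\ge y+2\|x'-x\|$, then $(x',y')$ is admissible with the same family. Hence $\varphi(x')\le\varphi(x)+2\|x'-x\|$.

We shall repeatedly use the following fact.

(∗) *If $\varphi(x')<y$, there is a finite family $F$ of cells, all containing $y$, such that $u(x',y)\le\chi_F(y)$, and such that $W_I(x')<y$ and $J_I(x')>L|I|$ for every $I\in F$.*

Here $|I|$ is the length of $I$. To prove (∗), take a family that makes $(x',y')$ admissible for some $y'<y$. Discard the cells whose upper ends are at most $y$. This does not change $\chi_F(y)$. The remaining cells contain $y$, since their lower ends are at most $W_I(x')<y$. The inequality for $J_I$ follows from (9).

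A family as in (∗) has at most one cell of each generation, so $\chi_F(y)\le y+1$. It follows that $\varphi(0)\ge-1$. Also $\varphi(0)\le0$, by the empty family. Thus $\varphi$ is finite and 2-Lipschitz.

By Proposition 4 (ii), each ball $B_t(0)$ contains a point $x'$ with $u(x',1-t)\le1-t$, and hence with $\varphi(x')\le1-t$. Letting $t\to\infty$ gives $\operatorname{Lip}\varphi\ge1$.

Suppose now that $x\in E(\varphi)$ and $s=|\nabla\varphi|(x)>\varepsilon$. Then $s\le2$. With $y_0=\varphi(x)$,

$$D(\rho):=y_0-\inf_{B_\rho(x)}\varphi=s\rho+o(\rho). \tag{10}$$

We derive a contradiction.

*Step 2. There are no small dead ends at $x$.* Since $sL/2>3$, there is $k_0$ such that $D(Lr_k/2)>3r_k$ for all $k\ge k_0$. We claim that every cell $I=(h,h+r)$ of generation at least $k_0$ satisfies

$$h<y_0\le h+2r\quad\Longrightarrow\quad J_I(x)<Lr/2. \tag{11}$$

Put $\rho=Lr/2$ and $y=y_0-3r$, so that $y\le h-r$. Choose $x'\in B_\rho(x)$ with $\varphi(x')<y$, and take $F$ from (∗). For $I'\in F$,

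$$W_{I'}(x)<y+2\rho/L=y+r\le h.$$

The pair $(x,h)$ is not admissible, because $h<\varphi(x)$. Hence

$$u(x,h)>\chi_F(h)\ge\chi_F(y)\ge u(x',y)\ge u(x,h-r)-\rho,$$

which proves (11).

Let $F_0$ be the family of all cells $I=(h,h+r)$ with $W_I(x)<y_0\le h+r$. It contains at most one cell of each generation. By (9), its cells satisfy $J_I(x)>Lr$, so by (11) their generations are less than $k_0$. Thus $F_0$ is finite. Let $N$ be its cardinality, and put $\beta=2^{-N-2}$.

In the remaining steps $k$ is sufficiently large, $r=r_k$ and $M=8L+1$. Choose $h\in r\mathbb Z$ with

$$Mr\le y_0-h<(M+1)r,$$

and put $t=(y_0-h)/s$. Then $Mr/2\le t<(M+1)r/s$.

*Step 3. Descent below $h$ uses only the cells of $F_0$.* By (10), $D(t+\beta r/4)>st=y_0-h$. So there is $x'$ with

$$\|x'-x\|\le t+\beta r/4\le2t,\qquad\varphi(x')<h.$$

Take $F$ from (∗) with $y=h$. We show that $F\subset F_0$.

Let $I\in F$ have generation $j$ and upper end $b$. Since $I$ contains the point $h\in r_k\mathbb Z$, we have $j<k$. Moreover,

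$$W_I(x)<h+4t/L<h+st=y_0.$$

If $I\notin F_0$, it follows that $h<b<y_0$. For large $k$ the interval $(h,y_0)$ contains no point of $r_{k_0}\mathbb Z$, so $j>k_0$. Also

$$y_0-b<(M+1)r_k\le r_{k-1}\le r_j,$$

so (11) applies to $I$. Since $t=O(r_k)=o(r_{k-1})$, we obtain

$$J_I(x')<Lr_j/2+4t\le Lr_j.$$

This contradicts (∗). Therefore $F\subset F_0$, and

$$u(x,h)\le u(x',h)+\|x'-x\|\le\chi_{F_0}(h)+t+\beta r/4. \tag{12}$$

*Step 4. The height $h$ itself can be reached sooner.* Let $I=(h,h+r)$. This cell does not belong to $F_0$. Since $N_{F_0}\le N$,

$$\chi_{F_0\cup\{I\}}(h)\ge\chi_{F_0}(h)+\beta r. \tag{13}$$

Apply Proposition 4 (ii) with the heights $h-r<h$, the radius $t'=t-\beta r/2$, and $\delta=\beta r/4$. Let $x''\in B_{t'}(x)$ be the resulting point. By (12) and (13),

$$u(x'',h)\le u(x,h)-t'+\delta\le\chi_{F_0}(h)+\beta r\le\chi_{F_0\cup\{I\}}(h).$$

Furthermore,

$$J_I(x'')\ge J_I(x)+t'/2-\delta\ge Mr/4-\beta r/2\ge2Lr,$$

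so $W_I(x'')=h$ by (9).

Each of the finitely many cells $I'\in F_0$ has $W_{I'}(x)<y_0$. As $k\to\infty$ we have $x''\to x$ and $h\to y_0$, so $W_{I'}(x'')\le h$ for large $k$. Hence $(x'',h)$ is admissible with the family $F_0\cup\{I\}$, and

$$D(t-\beta r/2)\ge y_0-h=st.$$

By (10), the left-hand side equals $st-s\beta r/2+o(r)$ as $k\to\infty$. This is a contradiction. □

**Corollary 2.1.** *Let $X$ be a Banach space that is not Asplund, and let $\varepsilon\in(0,1)$. There is a function $\varphi$ on $X$ with $1\le\operatorname{Lip}\varphi\le2$ whose slope is strictly greater than the norm of its Gâteaux derivative at every point where that derivative exists and has norm greater than $\varepsilon$.*

*Proof.* A Gâteaux derivative $x^*$ at $x$ satisfies $\|x^*\|\le-\theta[\varphi](x)\le|\nabla\varphi|(x)$. Apply this to the function of Theorem 2. □

*Remark 1.* We do not know whether $\varepsilon$ can be replaced by 0 in the last assertion of Theorem 2.

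## 5 Subdifferential Conditions

Recall that $q$ belongs to the Fréchet subdifferential $\partial\varphi(x)$ if

$$\varphi(z)\ge\varphi(x)+\langle q,z-x\rangle-o(\|z-x\|).$$

For lower semicontinuous functions on Asplund spaces, weak inf-stationarity can be described by subgradients at nearby points [12, Section 7]. By Corollary 1.1 it can also be described by exact slopes at nearby points. The two descriptions may have to use entirely different points.

**Theorem 3.** *There is a continuous function $\varphi$ on the Euclidean plane such that $\partial\varphi(x)=\emptyset$ for every $x\in E(\varphi)$.*

*Proof.* We add successive rapid oscillations, as in convex integration. They move the gradient along the tangents of a family of spirals.

*Step 1. The spirals.* Let $\Omega=\{q\in\mathbb R^2:\|q\|>1\}$, with polar coordinates $(R,\alpha)$. The multivalued function $\Phi=\alpha+\log(R-1)$ has a single-valued gradient, whose angular component is nonzero. Rotating the normalized gradient through a right angle gives a smooth unit vector field $n$ on $\Omega$ with $\langle n(q),q\rangle\ne0$.

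Along a straight line traversed at unit speed, $R''=R\alpha'^2$ and $\alpha''=-2R'\alpha'/R$. On the line $t\mapsto q+tn(q)$ we have $\Phi'=0$ at $t=0$. At that point, therefore, $R'=-(R-1)\alpha'$, $\alpha'\ne0$, and

$$\Phi''=\alpha'^2\left(\frac{2(R-1)}{R}+\frac1{R-1}\right)>0.$$

For $\|q'-q\|<\|q\|-1$, let $\Gamma(q,q')$ be the increment of $\Phi$ along the segment from $q$ to $q'$. By the last inequality and continuity, there is a continuous function $c$ on $\Omega$ such that $0<c(q)<\|q\|-1$ and

$$\Gamma(q,q+tn(q))\ge0\qquad\text{for }|t|\le c(q). \tag{14}$$

*Step 2. The function.* Let $\varphi_0$ be a linear function of norm 2. We define $\varphi_{k+1}=\varphi_k+g_k$, where $g_k$ is smooth and $\mathbb Z^2$-periodic, so that $q_k:=\nabla\varphi_k$ always has compact range in $\Omega$.

Given $\varphi_k$, take a periodic smooth partition of unity $(\zeta_j)$ subordinate to the slightly enlarged squares of a fine grid. Assign colours $i_j\in\{1,2,3,4\}$ periodically, so that supports of the same colour are disjoint. Let $x_j$ be the centres of the squares, and put $c_j=c(q_k(x_j))$ and $n_j=n(q_k(x_j))$. Define

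$$g_k(x)=\rho_k\sum_j\zeta_j(x)\,\frac{c_j}{i_j}\,\sin\frac{i_j\langle n_j,x-x_j\rangle}{\rho_k}.$$

If the grid is fine and then $\rho_k$ is small, $\nabla g_k(x)$ is uniformly as close as we wish to the segment $\{tn(q_k(x)):|t|\le c(q_k(x))\}$. Using (14) and compactness, we choose first the grid, then a number $\sigma_k\in(0,2^{-k}]$, and then $\rho_k>0$, so that:

(a) $\|q_{k+1}-q_k\|<\|q_k\|-1$ and $\Gamma(q_k,q_{k+1})\ge-2^{-k}$ everywhere;

(b) $|c_j-c(q_k(x))|+\|n_j-n(q_k(x))\|\le2^{-k}$ for $x\in\operatorname{supp}\zeta_j$;

(c) $q_k$ and all the $\zeta_j$ vary by at most $2^{-k}$ on each ball of radius $\sigma_k$;

(d) $\rho_k\le2^{-k}\sigma_k$ and $\sup|g_k|\le2^{-k}\min\{\sigma_k,\rho_0,\dots,\rho_{k-1}\}$.

The functions $\varphi_k$ converge uniformly to a continuous function $\varphi$, and

$$\sup|\varphi-\varphi_k|=o(\sigma_k),\qquad\sup|\varphi-\varphi_{k+1}|=o(\rho_k). \tag{15}$$

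*Step 3. Subgradients lie in $\Omega$.* Let $q\in\partial\varphi(x)$. By (c) and (15), uniformly for $\|w\|\le1$,

$$\varphi(x+\sigma_kw)-\varphi(x)=\sigma_k\langle q_k(x),w\rangle+o(\sigma_k).$$

Comparison with the subgradient inequality gives $q_k(x)\to q$ and $|\nabla\varphi|(x)=\|q\|$.

If $\|q\|=1$, choose a continuous branch of $\alpha$ near $q$. For this branch $\Phi(q_k(x))\to-\infty$, which contradicts (a). Hence $q\in\Omega$.

*Step 4. The slope is not exact.* Suppose also that $x\in E(\varphi)$. Choose $z_t\in B_t(x)$ with $\varphi(z_t)=\varphi(x)-t\|q\|+o(t)$. The subgradient inequality gives $\langle q,z_t-x\rangle\le-t\|q\|+o(t)$. Since the norm is Euclidean,

$$z_t=x+tw+o(t),\qquad\text{where }w=-q/\|q\|.$$

Fix $t>0$. By (c) and (15), the increments of both $\varphi_k$ and $\varphi_{k+1}$ from $x$ to $z_{t\rho_k}$ equal $-t\rho_k\|q\|+o(\rho_k)$. Consequently,

$$\frac{g_k(z_{t\rho_k})-g_k(x)}{\rho_k}\to0. \tag{16}$$

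At each stage $k$, at most one $\zeta_j$ of each colour $i$ is nonzero at $x$. Pass to a subsequence, independent of $t$, along which the corresponding amplitudes $\zeta_j(x)c_j$ converge to numbers $A_i\ge0$ and the phases at $x$ converge modulo $2\pi$ to numbers $\gamma_i$. An absent colour is given amplitude zero. By (b), the corresponding vectors $n_j$ tend to $n(q)$, and $\sum_iA_i=c(q)>0$.

By (b) and (c), replacing $\zeta_j(z_{t\rho_k})$ by $\zeta_j(x)$ does not affect the limit in (16). With $\mu=\langle n(q),w\rangle\ne0$ we obtain

$$\sum_{i=1}^4\frac{A_i}{i}\big(\sin(\gamma_i+i\mu t)-\sin\gamma_i\big)=0\qquad\text{for all }t>0.$$

The four frequencies are nonzero and distinct in absolute value, so all the $A_i$ vanish. This contradicts $\sum_iA_i>0$. □

*Remark 2.* For this function the three basic constants $-\theta[\varphi](x)$, $-\tau[\varphi](x)$ and $\inf\{\|q\|:q\in\partial\varphi(x)\}$ never have a common finite value. By Theorem 1, the first two have one on a dense set.
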